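# Aperiodic-sampled neural network controllers: a sharp local tradeoff between network size, sampling interval and region of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a neural network controller must be when each of its outputs is held for at least $\vartheta$ steps. The plant is known and smooth, has $n$ states, and must stay in a small neighbourhood of its equilibrium. Its linearization is hyperbolic with simple nonresonant eigenvalues, and $m$ inputs fully actuate its $m$ unstable modes $\lambda_i$. For a generic nonlinearity, the largest ball attracted by any tanh network with $W$ parameters, under any trigger, shrinks exponentially in $\vartheta$. We prove that, as $W\to\infty$, the exponent is asymptotic to $\big(\sum_i(\ln|\lambda_i|)^n/(n!\,W)\big)^{1/n}$. For analytic plants, $O(\vartheta^n)$ parameters retain a fixed ball. For an inverted pendulum, tanh networks make the exponent arbitrarily small, whereas ReLU networks of fixed size and sector-based certificates cannot.

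## 1 Introduction

Neural network controllers are sampled aperiodically to save communication and computation. Ma et al. (2025) certify ellipsoidal regions of attraction (RoAs) for such loops, using an event trigger that is checked every $\vartheta$ steps. They observe numerically that the ellipsoids contract as $\vartheta$ grows, and regard this as the price of evaluating the network less often. Their network is fixed in advance, which leaves a natural question. Can a larger network buy back the lost region, and at what rate?

### 1.1 Related Literature

Quadratic constraints give inner approximations of the RoA for a given network, under periodic sampling (Yin et al., 2022) or event-triggered sampling (de Souza et al., 2023; Ma et al., 2025). Emulation gives admissible sampling periods for a given nonlinear controller (Nešić et al., 2009). Bhan et al. (2026) relate sampling guarantees to the accuracy asked of a neural predictor. Closest to our question, Karg and Lucia (2020) and Ferlez and Shoukry (2021) find ReLU architectures that are large enough for a control task. All of these conditions are sufficient ones. Data-rate theorems (Nair et al., 2004) are also necessary, but they constrain the channel rather than the controller. We know of no earlier converse linking network size, hold length and RoA.

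Several of our tools are classical. We use the formal normal form of Takens (1971) and the boundary-value method of Shilnikov (1967). Smooth neurons can approximate products (Lin et al., 2017), and about one neuron per coefficient suffices to approximate a polynomial arbitrarily well (Kranz et al., 2025). We need one *weight* per coefficient, and obtain it from the evaluation scheme of Paterson and Stockmeyer (1973). Parameter counting for polynomial evaluation goes back to Motzkin (1955), and o-minimality is an established way of handling unbounded weights (Kratsios et al., 2026).

### 1.2 Technical Contributions

Under the assumptions of Section 2, we prove the following for the locally constrained RoA.

- For generic nonlinearities, we find the rate at which the RoA shrinks with $\vartheta$, including its leading constant as $W\to\infty$ (Theorem 1). The converse allows any depth, any real weights and any trigger with intervals of at least $\vartheta$.
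- For analytic plants, $O(\vartheta^n)$ parameters and logarithmic depth retain a fixed ball. For some analytic plants, parameters times depth must be at least of order $\vartheta^n$ if the parameters are at most exponential in $\vartheta$ (Theorem 2).
- With one input, we prove a ReLU converse under an explicit nonlinearity condition (Theorem 3). For planar plants with one generic scalar nonlinearity, smooth networks have rate $W^{-1+o(1)}$ (Theorem 4).

### 1.3 Outline of This Paper

Section 2 formulates the problem. Sections 3 and 4 treat multi-input and single-input plants. Section 5 applies the results to an inverted pendulum, and Section 6 concludes.

### 1.4 Notations

$|\cdot|$ is the Euclidean norm, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. For a smooth map or formal series $g$, $g^{(k)}$ is its homogeneous part of degree $k$, and $j^Kg$ is its Taylor polynomial of degree $K$. Positive constants $c,C$ and those in $O(\cdot)$ do not depend on $\vartheta$. Unless stated otherwise, $o(\cdot)$ refers to $\vartheta\to\infty$ and is uniform in the state.

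## 2 Problem Formulation

Consider the plant
$$x(k+1)=f(x(k),u(k)),\qquad f(x,u)=Ax+Bu+\Theta(x,u),\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The nonlinearity $\Theta$ is known, is $C^\infty$ near the origin, and vanishes there together with its derivative.

**Assumption 1.** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are simple, with $|\lambda_i|>1$ for $i\le m$ and $|\lambda_i|<1$ for $i>m$. The component of $B$ in the unstable subspace is invertible. Moreover, $\lambda_i\ne\lambda^\alpha:=\prod_j\lambda_j^{\alpha_j}$ for $i\le m$ and all $\alpha\in\mathbb N^n$ with $|\alpha|=\sum_j\alpha_j\ge2$.

Put $h_i=\ln|\lambda_i|$ for $i\le m$. After linear changes of state and input, $x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$ and (1) reads
$$y^+-u=A_1(y-u)+\Theta_1,\qquad z^+-Hu=A_2(z-Hu)+\Theta_2.\tag{2}$$
Here $A_1,A_2$ are block diagonal, and each block is a scalar or a multiple of a planar rotation. Fix $\gamma\in(0,1)$ with $\|A_1^{-1}\|,\|A_2\|\le\gamma^2$. The real matrices commuting with $A_1$ form a commutative algebra $\mathcal C$ with the same block structure.

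The controller is a network $\pi$ with $l\ge1$ hidden layers,
$$v_0=x,\qquad v_i=\sigma(M_iv_{i-1}+b_i),\qquad \pi(x)=M_{l+1}v_l+b_{l+1}.$$
Its *parameters* are its nonzero weights and biases. Except when we discuss ReLU networks, we assume the following.

**Assumption 2.** The activation $\sigma$ is Lipschitz and definable in an o-minimal expansion of the real field. It is $C^\infty$ near a point $a$ with $\sigma'(a)\sigma''(a)\neq0$.

This covers tanh, sigmoid and softplus (Wilkie, 1996).

Transmissions occur at $0=k_0<k_1<\cdots$, and $u(k)=\pi(x(k_q))$ is held until the next one. Fix $\varrho\in(0,1]$ so small that $|\Theta(x,u)|\le\eta_0|(x,u)|$ whenever $|(x,u)|\le\varrho$. The constant $\eta_0$ depends only on $(A,B)$ and is chosen in Lemma 2.

**Definition 1.** The RoA $\mathcal R_\vartheta(\pi)$ consists of the initial states for which some finite or infinite schedule with $k_{q+1}-k_q\ge\vartheta$ gives $|(x(k),u(k))|\le\varrho$ for all $k$ and $x(k)\to0$. Let $r(W,\vartheta)$ be the supremum of the radii $r$ such that $\mathbb B_r\subseteq\mathcal R_\vartheta(\pi)$ for a network with at most $W$ parameters. Set
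$$\underline E(W)=\liminf_{\vartheta\to\infty}\frac{-\ln r(W,\vartheta)}{\vartheta},\qquad \overline E(W)=\limsup_{\vartheta\to\infty}\frac{-\ln r(W,\vartheta)}{\vartheta}.$$

The converses therefore cover every event or self trigger with minimum interval $\vartheta$, including the event trigger of Ma et al. (2025). Our constructions transmit with period $\vartheta$. That event trigger produces the same inputs when its discount parameters and its initial dynamic variable are zero.

**Definition 2.** With $(A,B)$ fixed, a property holds for *generic* $\Theta$ if there are Lebesgue-null sets $\mathcal N_K$ such that it holds whenever $j^K\Theta\notin\mathcal N_K$ for every $K$.

In particular, a generic property holds almost surely when the Taylor coefficients are drawn independently from densities.

## 3 Multi-Input Neural Control Policy

### 3.1 Held-Input Dynamics

We first find coordinates in which the unstable motion under a held input is linear.

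**Lemma 1.** There are formal series $\hat\psi(x,u)=y-u+\cdots$ and $\hat\Lambda(u)=A_1+\cdots$, the latter with coefficients in $\mathcal C$, such that
$$\hat\psi(f(x,u),u)=\hat\Lambda(u)\hat\psi(x,u).\tag{3}$$
They can be chosen so that, for each $K\ge2$, the map $j^K\Theta\mapsto j^K\hat\psi-(y-u)$ is a polynomial submersion into a fixed vector space $\mathcal V_K$. This space contains every polynomial map of $x$ alone with terms of degrees $2,\dots,K$.

**Proof.** In degree $k\geq2$, equation (3) reads
$$\mathcal L\hat\psi^{(k)}+\hat\Lambda^{(k-1)}(u)(y-u)=\Theta_1^{(k)}+R_k,\qquad \mathcal Lp=A_1p-p(Ax+Bu,u),$$
where $R_k$ is polynomial in the data of lower degree.

Let $\xi$ be the complex eigencoordinates of $(y-u,z-Hu)$, and let $\mathbf v_i$ be the eigenvectors of $A_1$. Then $\mathcal L$ multiplies $\xi^\alpha u^\beta\mathbf v_i$ by $\lambda_i-\lambda^\alpha$. By Assumption 1, this factor vanishes only if $\xi^\alpha=\xi_i$. Hence the kernel and range of $\mathcal L$ are complementary. The kernel consists exactly of the possible terms $\hat\Lambda^{(k-1)}(u)(y-u)$.

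These terms vanish at $u=0$, so the kernel contains no nonzero map of $x$ alone. Fix a complement of the kernel that contains all such maps, and require $\hat\psi^{(k)}$ to lie in it. The equation then has a unique solution, and $\hat\psi^{(k)}$ is a surjective linear function of $\Theta_1^{(k)}+R_k$. Let $\mathcal V_K$ be the sum of these complements for $k\le K$. The Jacobian of the stated map is block triangular with surjective diagonal blocks. ∎

Write $\psi=j^K\hat\psi$ and $\Lambda=j^K\hat\Lambda$. Suppose that $u$ is held and $|(x(k),u)|\le\epsilon$ for $0\le k\le s$, where $\epsilon$ is small and $s\epsilon\le1$. Since $\Lambda(u)^{-1}$ is a strict contraction, iterating (3) gives
$$\psi(x(s),u)=A_1^s(I+\Delta)\big[\psi(x(0),u)+O(\epsilon^{K+1})\big],\quad \Delta\in\mathcal C,\quad \Delta=O(s\epsilon),\tag{4}$$
uniformly in $s$. For a hold on $[0,T]$, write $\Theta_i[j]=\Theta_i(x(j),u)$. Variation of constants in (2) gives
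$$\begin{aligned}y(k)-u&=A_1^{k-T}(y(T)-u)-\sum_{j=k}^{T-1}A_1^{k-j-1}\Theta_1[j],\\ z(k)-Hu&=A_2^k(z(0)-Hu)+\sum_{j=0}^{k-1}A_2^{k-j-1}\Theta_2[j].\end{aligned}\tag{5}$$

The next two lemmas show that a long hold essentially requires making $\psi_i$ as small as $e^{-h_i\vartheta}$, and that this accuracy is enough.

**Lemma 2.** Let $E>0$ and $\delta\in(0,1)$, and fix a sufficiently large $K$. Suppose that $|x(0)|\le e^{-E\vartheta}$ and that a constant input $u$ keeps $|(x(k),u)|\le\varrho$ for $0\le k<\vartheta$. Then $u=o(1)$ and, for all large $\vartheta$,
$$|\psi_i(x(0),u)|\le e^{-(1-\delta)h_i\vartheta},\qquad i\le m.$$

**Proof.** Put $T=\vartheta-1$, $\tau_k=|x(0)|+\gamma^{T-k}$ and $M=\max_{k\le T}|(x(k),u)|/\tau_k$. Since $\tau_j\le\gamma^{-|j-k|}\tau_k$, both sums in (5) are at most $C\eta_0M\tau_k$.

The first equation at $k=0$ gives $|u|\le C(1+\eta_0M)\tau_0$. As $\tau_0\le\tau_k$, the two equations then give $M\le C(1+\eta_0M)$, with $C$ depending only on $(A,B)$. Choosing $\eta_0=1/(2C)$ yields $M\le2C$.

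Up to time $s=\lceil(1-\delta)\vartheta\rceil$, we may therefore apply (4) with $\epsilon=O(e^{-E\vartheta}+\gamma^{\delta\vartheta})$. It gives $\psi_i(x(0),u)=O(e^{-h_is}\epsilon)+O(\epsilon^{K+1})$, which proves the claim for large $K$. ∎

**Lemma 3.** Let $KE>\max_ih_i$. Suppose that, on $|x|\le e^{-E\vartheta}$, the feedbacks $u=\pi_\vartheta(x)$ satisfy $u=O(|x|)$ and
$$\big[\psi(x,u)+A_1^{-\vartheta}u\big]_i=o(e^{-h_i\vartheta})\,|x|,\qquad i\le m.\tag{6}$$
Then, for large $\vartheta$, transmission with period $\vartheta$ makes the origin exponentially stable, and $\mathbb B_{ce^{-E\vartheta}}\subseteq\mathcal R_\vartheta(\pi_\vartheta)$.

**Proof.** Condition (6) implies $u=y+o(1)|x|$. We show by induction that $|(x(k),u)|\le M|x|$ for $k\le\vartheta$, with a constant $M$ chosen below.

If this holds for $k<s$, then (4) applies with $\epsilon=CM|x|$. Here $\Delta=o(1)$ and $\epsilon^{K+1}=o(e^{-h_i\vartheta})|x|$ for every $i$. Hence (6) gives $\psi(x(s),u)=-A_1^{s-\vartheta}u+o(1)|x|$. Together with (5), this yields
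$$y(s)=(I-A_1^{s-\vartheta})u+o(1)|x|,\qquad z(s)=Hu+A_2^s(z-Hu)+o(1)|x|.$$
The leading terms are $O(|x|)$ independently of $M$. The induction therefore closes for a suitable $M$ and all large $\vartheta$.

At $s=\vartheta$, we obtain $x(\vartheta)=(0,Hy)+o(1)|x|$. In the norm $|x|_*=(1+4\|H\|)|y|+|z|$, this gives $|x(\vartheta)|_*\le|x|_*/2$. Iterate on the largest $|\cdot|_*$-ball inside $\mathbb B_{e^{-E\vartheta}}$. ∎

### 3.2 Local Expressivity of Deep Neural Networks

By a *circuit* we mean a computation whose gates are products or real affine combinations of two values.

**Lemma 4.** Let $P:\mathbb R^n\to\mathbb R^m$ be polynomial with $P(0)=0$, and let $0<\eta\le1$. There is a network with $|\pi(x)-P(x)|\le\eta|x|$ on $[-1,1]^n$ of either of the following sizes.

(i) If a circuit with $S$ gates and depth $l$ computes $P$, then $O(Sl)$ parameters suffice.

(ii) If $\deg P_i\le D_i\le D$ and $D\ge2$, then depth $O(\ln D)$ and
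$$\sum_{i=1}^m\binom{D_i+n}{n}+O(D^{n/2}\ln D)\tag{7}$$
parameters suffice. If the absolute values of the coefficients have sum $O(1)$, the parameters have magnitude at most $\eta^{-2}D^{O(\ln D)}$.

**Proof.** As $t\to0$,
$$\frac{\sigma(a+tv)-\sigma(a)}{t\sigma'(a)}=v+O(t),\qquad \frac{\sigma(a+tv)+\sigma(a-tv)-2\sigma(a)}{t^2\sigma''(a)}=v^2+O(t),$$
in $C^1$ on bounded sets. Thus one neuron approximates the identity and, by polarization, four approximate a product. Carry values between layers by identity gates and replace every gate by neurons. The resulting network tends to $P$ in $C^1$ as $t\to0$. Subtracting $\pi(0)$ from the output bias proves (i).

For (ii), put $J=\lceil\sqrt{D+1}\rceil$ and write
$$P_i(x)=\sum_\beta x^{J\beta}\Big(\sum_\alpha c_{i,\alpha+J\beta}\,x^\alpha\Big),\qquad\alpha,\beta\in\{0,\dots,J-1\}^n.$$
Repeated doubling computes all $x^\alpha$ and $x^{J\beta}$ with $O(J^n)$ gates and depth $O(\ln D)$. Pass each monomial through one identity neuron. In the next layer, feed each inner sum into one identity neuron, which costs one weight per coefficient. A layer of products and the output layer complete the network. All remaining parameters number $O(J^n\ln D)$.

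If the coefficient sum is bounded, the exact gate values are $O(1)$ and their gradients are $O(D)$. Each layer multiplies the $C^1$ error by $D^{O(1)}$ and adds $D^{O(1)}t$. Hence $t=\eta D^{-O(\ln D)}$ suffices, and the parameters are at most $D^{O(1)}t^{-2}$. ∎

The first and last hidden layers in (ii) have $O(D^{n/2})$ neurons. The coordinate changes leading to (2) therefore do not affect (7). They add no free parameters in the converses either.

For the converse, we use three facts about definable sets (van den Dries, 1998, Chapter 4).

- Definable maps do not increase dimension, and injective ones preserve it.
- A nonempty definable set satisfies $\dim(\overline S\setminus S)<\dim S$. In particular, one of less than full dimension has Lebesgue-null closure.
- A definable set whose fibres over $\mathbb R^k$ have dimension at most $W$ has dimension at most $k+W$.

**Lemma 5.** Let $G:\mathbb R^W\times\mathbb R^n\to\mathbb R^m$ be definable. Let $Z$ be the set of polynomial maps $p$ with $\deg p_i\le D_i$ for which there are $w_\nu\in\mathbb R^W$ and $r_\nu\downarrow0$ such that
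$$\sup_{|x|\le r_\nu}|G_i(w_\nu,x)-p_i(x)|=o(r_\nu^{D_i})\quad\text{as }\nu\to\infty,\qquad i\le m.$$
Then $Z$ is definable, uniformly in any further parameters of $G$, and $\dim Z\le W$.

**Proof.** Membership in $Z$ means that for each $\epsilon>0$ there are $w$ and $r\in(0,\epsilon)$ with errors at most $\epsilon r^{D_i}$ on $\mathbb B_r$. This is a first-order condition.

Fix a set $X_i\subset\mathbb B_1$ that is unisolvent for degree $D_i$. Let $\Pi_i(w,r)$ be the polynomial of degree at most $D_i$ that interpolates $G_i(w,\cdot)$ on $rX_i$. The set
$$S=\{(\Pi(w,r),r):w\in\mathbb R^W,\ r>0\}$$
is definable and has dimension at most $W+1$. For $p\in Z$, rescaling shows that the coefficient of $x^\alpha$ in $\Pi_i(w_\nu,r_\nu)-p_i$ is $o(r_\nu^{D_i-|\alpha|})$, and so tends to zero. Thus $Z\times\{0\}\subseteq\overline S\setminus S$, which has dimension at most $W$. ∎

### 3.3 Closed-Loop Stability Analysis

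**Theorem 1.** Let Assumptions 1 and 2 hold, and put
$$\kappa=\Big(\frac{h_1^n+\cdots+h_m^n}{n!}\Big)^{1/n}.$$
For every $\Theta$, $\limsup_{W\to\infty}W^{1/n}\overline E(W)\le\kappa$. For generic $\Theta$,
$$\lim_{W\to\infty}W^{1/n}\underline E(W)=\lim_{W\to\infty}W^{1/n}\overline E(W)=\kappa.$$

**Proof.** *Construction.* Fix a small $E>0$. Put $D_i=\lfloor h_i/E\rfloor+1$ and $K=D=\max_iD_i$. We seek a polynomial map $P$ with $P(0)=0$, $\deg P_i\le D_i$ and
$$\big[\psi(x,P(x))+A_1^{-\vartheta}P(x)\big]_i=O(|x|^{D_i+1}).\tag{8}$$

The degree-$k$ part of the bracket is $-(I-A_1^{-\vartheta})P^{(k)}$ plus terms determined by the lower-degree parts of $P$. The integers $D_i$ are constant on each block of $A_1$. We can thus cancel this part in the blocks with $D_i\ge k$, and set $P_i^{(k)}=0$ in the others. The resulting coefficients are bounded in $\vartheta$, so (8) holds uniformly.

Apply Lemma 4(ii) with $\eta=e^{-DE\vartheta}$. Since $D_iE>h_i$, the network satisfies (6). Lemma 3 gives $\overline E(W)\le E$ as soon as $W$ is at least (7). As $E\to0$, that number is $(1+o(1))(\kappa/E)^n$. This proves the first assertion.

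*Converse.* Fix a small $E>0$, and now put $D_i=\lceil h_i/E\rceil-1\geq2$. Choose $\delta$ with $D_iE<(1-\delta)h_i$ for all $i$, and choose $K\ge\max_iD_i$ as in Lemma 2. Suppose that
$$W<Q:=\sum_{i=1}^m\Big[\binom{D_i+n}{n}-n-1\Big]\qquad\text{and}\qquad\underline E(W)<E.\tag{9}$$
Then there are $\vartheta_\nu\to\infty$ and networks $\pi_\nu$ with at most $W$ parameters whose RoAs contain $\mathbb B_{r_\nu}$, where $r_\nu=e^{-E\vartheta_\nu}$.

After deleting neurons with no path to the output, each network has at most $W$ neurons. There are finitely many such architectures. Along a subsequence, we therefore have $\pi_\nu=\pi(w_\nu,\cdot)$ for one definable family with $w_\nu\in\mathbb R^W$. By Lemma 2,
$$\psi_i(x,\pi(w_\nu,x))=o(r_\nu^{D_i})\quad\text{on }\mathbb B_{r_\nu}.\tag{10}$$

Split $\psi(x,u)=p(x)+q(x,u)$, where $p_i$ collects the terms of $\psi_i(x,0)$ of degrees $2,\dots,D_i$. Since $\mathcal V_K$ contains every such $p$, the pair $(p,q)$ gives independent affine coordinates on $(y-u)+\mathcal V_K$, with $p\in\mathbb R^Q$.

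Let $Z_q$ be the set in Lemma 5 for $G(w,x)=-q(x,\pi(w,x))$. Equation (10) says that $p\in Z_q$. Since $\dim Z_q\le W<Q$, the definable set $\{(p,q):p\in Z_q\}$ has null closure. Its preimage under the submersion of Lemma 1 is null as well.

There are only countably many choices of $W$, architecture, $(D_i)$ and $K$. Hence (9) never occurs for generic $\Theta$. Since $Q=(1+o(1))(\kappa/E)^n$ as $E\to0$, we obtain $\liminf_{W\to\infty}W^{1/n}\underline E(W)\ge\kappa$. ∎

**Remark 1.** The converse uses only that the controllers form a definable family with $W$ real parameters. For generic plants, polynomial, rational and piecewise affine controllers therefore cannot improve on $\kappa$. Data rates are governed by the $\ell^1$ norm of $(h_1,\dots,h_m)$, whereas network size is governed by its $\ell^n$ norm.

Theorem 1 lets $\vartheta$ grow before $W$. The next result keeps the region fixed instead.

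**Theorem 2.** Let Assumptions 1 and 2 hold.

(i) If $\Theta$ is real analytic, there is $r_0>0$ such that, for every large $\vartheta$, some network has $\mathbb B_{r_0}\subseteq\mathcal R_\vartheta(\pi)$. It has depth $O(\ln\vartheta)$ and $O(\vartheta^n)$ parameters of magnitude at most $e^{O(\vartheta)}$.

(ii) There is a real analytic $\Theta$ with the following property, for small $\varrho$. For all $r_0,C_0>0$ there is $c>0$ such that, for every large $\vartheta$, any network of depth $l$ with $W$ parameters of magnitude at most $e^{C_0\vartheta}$ and $\mathbb B_{r_0}\subseteq\mathcal R_\vartheta(\pi)$ satisfies $Wl\ge c\vartheta^n$.

**Proof.** (i) In (5), impose $T=\vartheta$, $x(0)=x$ and $y(\vartheta)=0$. The first equation at $k=0$ becomes
$$(I-A_1^{-\vartheta})u=y+\sum_{j<\vartheta}A_1^{-j-1}\Theta_1[j].$$
Substituting for $u$ turns (5) into a fixed-point equation $X=\mathcal Ax+\mathcal B\,\Theta(X)$ for $X=(x(\cdot),u)$. The linear maps $\mathcal A,\mathcal B$ are bounded in the supremum norm, uniformly in $\vartheta$.

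The contraction principle gives a solution $X=\mathcal Ax+O(|x|^2)$. It is holomorphic on a polydisc of radius $2\rho$ independent of $\vartheta$, and real for real $x$. Its input $u=U_\vartheta(x)$ keeps all states $O(|x|)$ and gives
$$x(\vartheta)=(0,Hy)+o(1)|x|+O(|x|^2).\tag{11}$$

By Cauchy's estimates, the coefficient of $x^\alpha$ in $U_\vartheta(\rho x)$ is $O(2^{-|\alpha|})$. Truncate at degree $D$ and apply Lemma 4(ii). This gives a network with $|\pi(x)-U_\vartheta(x)|\le C(2/3)^D|x|$ on $\mathbb B_\rho$.

During one hold, an input error is amplified by at most $e^{C\vartheta}$. If $D$ is a sufficiently large multiple of $\vartheta$, then (11) and the bound on the states also hold under $\pi$. On a small ball independent of $\vartheta$, each hold then halves $|x|_*$, as in Lemma 3.

(ii) We use a probabilistic form of the entropy argument of Kolmogorov and Tikhomirov (1959). Let $g(x)=\sum_{|\alpha|\ge2}g_\alpha x^\alpha$ have independent coefficients, uniform on $[-1,1]$. With $e_1$ the first coordinate vector, define
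$$\Phi(x)=x+g(x)e_1,\qquad f(x,u)=\Phi^{-1}(A\Phi(x)+Bu).$$
These plants are analytic on a common neighbourhood, have linearization $(A,B)$, and admit a common small $\varrho$.

Under a held input, $y+g(x)e_1-u$ is multiplied by $A_1$ at each step. For large $\vartheta$, the inclusion $\mathbb B_{r_0}\subseteq\mathcal R_\vartheta(\pi)$ therefore forces
$$|\pi_1(x)-y_1-g(x)|\le\epsilon:=e^{-h_1\vartheta/2}\quad\text{on }\mathbb B_{r_0}.\tag{12}$$

Consider the networks with $Wl\le c\vartheta^n$, where $c\le1$, and with parameters bounded by $e^{C_0\vartheta}$. For each $(W,l)$ there are $e^{O(W\ln\vartheta)}$ architectures. Their outputs on $\mathbb B_{r_0}$ are $e^{O(l\vartheta)}$-Lipschitz in the parameters. Rounding the parameters gives an $\epsilon$-net for their first outputs of size at most $\exp(C_1c\vartheta^{n+1})$, with $C_1$ independent of $c$.

Fix an element $v$ of this net, and condition on the $g_\alpha$ with $|\alpha|>D$. Any two realizations satisfying $|v-y_1-g|\le2\epsilon$ differ by a polynomial of degree at most $D$ that is bounded by $4\epsilon$ on $\mathbb B_{r_0}$. Its coefficients are at most $C_2^D\epsilon$, by Chebyshev expansion on an inscribed cube.

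Take $D=\lfloor c_2\vartheta\rfloor$, with $c_2$ so small that $C_2^D\epsilon\le\sqrt\epsilon$. Each of the $\binom{D+n}n-n-1$ remaining coefficients is then confined to an interval of length $\sqrt\epsilon$. This has probability at most $\exp(-c_3\vartheta^{n+1})$.

For $c<c_3/C_1$, the probabilities that some network under consideration satisfies (12) are summable in $\vartheta$. Apply the Borel–Cantelli lemma for all rational $r_0$ and $C_0$. Almost every $g$ has the required property. ∎

**Remark 2.** With period $\vartheta$, evaluating the network costs about $W/\vartheta$ multiplications per step. For the plants and parameter bounds in (ii), this load is at least $c\vartheta^{n-1}/l$. If $n\ge2$ and the depth is polylogarithmic, keeping a fixed RoA while transmitting less often makes the load unbounded.

## 4 Single-Input Neural Control Policy

### 4.1 Stable-Manifold Feedback

Let $m=1$, $\lambda=\lambda_1$ and $h=h_1$. Define the formal series $\phi(x)=y+\cdots$ by $\hat\psi(x,\phi(x))=0$. It is the constant input whose equilibrium has $x$ on its stable manifold, in the spirit of the capture point of Pratt et al. (2006).

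By (3), $\phi(f(x,\phi(x)))=\phi(x)$. In degree $k\ge2$, this reads
$$\lambda\phi^{(k)}(x)-\phi^{(k)}(Ax+By)=\Theta_1^{(k)}(x,y)+\widetilde R_k(x).\tag{13}$$
The term $\widetilde R_k$ depends polynomially on $j^{k-1}\Theta$ and vanishes with it. The map $x\mapsto Ax+By$ has spectral radius one, so the operator on the left of (13) is invertible.

Let $\phi_K$ be the analytic solution of $\psi(x,\phi_K(x))=0$ near the origin. It agrees with $\phi$ through degree $K$.

**Lemma 6.** (i) Under the hypotheses of Lemma 2, $|u-\phi_K(x(0))|\le2e^{-(1-\delta)h\vartheta}$ for large $\vartheta$.

(ii) Let a fixed polynomial $P$ agree with $\phi$ through degree $D\ge1$, and let $E>h/D$. Suppose that $|\pi_\vartheta(x)-P(x)/(1-\lambda^{-\vartheta})|\le e^{-DE\vartheta}|x|$ on $\mathbb B_1$. Then the conclusion of Lemma 3 holds.

**Proof.** We have $\psi=(\phi_K(x)-u)(1+O(|(x,u)|))$, which gives (i). For (ii), take $K\ge\max(D,2)$. On $\mathbb B_{e^{-E\vartheta}}$, the input $u=\pi_\vartheta(x)$ satisfies $\phi_K(x)-u=-\lambda^{-\vartheta}u+O(e^{-DE\vartheta})|x|$. The same factorization then gives (6). ∎

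### 4.2 Closed-Loop Stability Analysis

**Theorem 3.** Let Assumption 1 hold with $m=1$. Suppose that $\phi$ is not linear, and let $d\ge2$ be the least degree with $\phi^{(d)}\ne0$. For every $\epsilon>0$ and all large $\vartheta$, any ReLU network with $N$ neurons and $\mathbb B_r\subseteq\mathcal R_\vartheta(\pi)$ satisfies
$$2N\ln2+d\ln(1/r)\ge(h-\epsilon)\vartheta.$$
On the other hand, for every $E>h/(d-1)$, the linear feedback $u=y/(1-\lambda^{-\vartheta})$ attracts $\mathbb B_{e^{-E\vartheta}}$ for large $\vartheta$.

**Proof.** We count affine pieces, as in Yarotsky (2017). Put $\rho=\min(r,e^{-\delta\vartheta})$ and fix a large $K\ge d$. Lemma 6(i) gives $|\pi-\phi_K|\le2e^{-(1-\delta)h\vartheta}$ on $\mathbb B_\rho$.

Choose a unit vector $v$ with $\phi^{(d)}(v)\ne0$. For large $\vartheta$, we have $|\partial_t^2\phi_K(tv)|\ge c\rho^{d-2}$ on $[\rho/2,\rho]$. Each ReLU at most doubles the number of affine pieces along a line. Hence $\pi(tv)$ is affine on a subinterval of length $\rho2^{-N-1}$. Taking a second difference on that subinterval gives
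$$c\rho^d4^{-N}\le e^{-(1-\delta)h\vartheta}.$$
Take logarithms, use $\ln(1/\rho)\le\ln(1/r)+\delta\vartheta$, and choose $\delta$ small. The last assertion follows from Lemma 6(ii) with $P=y$ and $D=d-1$. ∎

Thus no fixed-size ReLU network has an exponent below $h/d$, while a linear gain already reaches $h/(d-1)$.

The converse in Theorem 1 concerns nonlinearities in all variables. A planar plant with one scalar nonlinearity is much cheaper to control.

**Theorem 4.** Let Assumptions 1 and 2 hold with $n=2$, $m=1$ and $\lambda_2\ne0$. Let $\Theta=F\omega(C_\Gamma x)$, where $\omega$ is smooth and scalar with $\omega(0)=\omega'(0)=0$, the row $C_\Gamma$ is nonzero, and $F$ has unstable component $F_1\ne0$. For every $\omega$ and all large $W$,
$$\overline E(W)\le(\ln W)^{O(1)}/W.$$
For generic $\omega$ and every $W$, $\underline E(W)\ge h/(W+2)$.

**Proof.** *Converse.* Put $D=W+2$ and suppose that $\underline E(W)<E<h/D$. Apply Lemma 6(i) with $DE<(1-\delta)h$. It places $j^D\phi$ in the set $Z$ of Lemma 5 for one of finitely many architectures.

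If $\omega_k$ denotes the $k$-th Taylor coefficient of $\omega$, then $\Theta_1^{(k)}=F_1\omega_k(C_\Gamma x)^k$. By (13), the polynomial map $(\omega_2,\dots,\omega_D)\mapsto j^D\phi$ is injective. The preimage of $Z$ has dimension at most $W<D-1$, so it is null.

*Construction.* We build a circuit of size $D(\ln D)^{O(1)}$ and depth $(\ln D)^{O(1)}$ whose output agrees with $\phi$ through degree $D$. Lemmas 4(i) and 6(ii) then give $\overline E(W)\le h/D$ with $W=D(\ln D)^{O(1)}$, as required.

Let $\mathfrak m$ be the ideal generated by the coordinates of $x$. The formal map $x\mapsto f(x,\phi(x))$ preserves $\phi$, and $(\phi,z)$ are formal coordinates. Since $\lambda_2\ne\lambda_2^j$ for $j\ne1$, the recursion of Lemma 1 applies to the $z$-equation with $\phi$ as the held parameter. It gives a coordinate $\zeta\in\mathfrak m$ with $\zeta^+=\mu(\phi)\zeta$ and $\mu(0)=\lambda_2$.

Expanding $y$ in the coordinates $(\phi,\zeta)$ shows that, under the held input $\phi(x)$,
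$$y(k)=\sum_{j\ge0}a_j(\phi)\,\zeta^j\mu(\phi)^{jk}.$$
Put $\chi(t,u)=\prod_{j=0}^D(t-\mu(u)^j)=\sum_k\chi_k(u)t^k$. In the ring $\mathbb R[x]/\mathfrak m^{D+1}$, the input $u=\phi$ and its trajectory from $x(0)=x$ then solve
$$x(k+1)=f(x(k),u)\quad(0\le k\le D),\qquad\sum_{k=0}^{D+1}\chi_k(u)y(k)=0.\tag{14}$$
In this system, $\omega$ and $\mu$ may be truncated at degree $D$.

The Jacobian of (14) in the unknowns $u,x(1),\dots,x(D+1)$ is invertible modulo $\mathfrak m$. Indeed, the linearized recursion gives $\delta y(k)=(1-\lambda^k)\delta u$. Since $\chi(1,0)=0$, the last equation becomes $\chi(\lambda,0)\delta u=0$, and $\chi(\lambda,0)\ne0$.

Newton's iteration from zero therefore has error in $\mathfrak m^{2^i}$ after $i$ steps. It finds $\phi$ in $\lceil\log_2(D+1)\rceil$ steps. Each step consists of four tasks.

1. Evaluate $\omega$ and $\omega'$ at $D+1$ points by a remainder tree.
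2. Evaluate $\mu$ and its powers, and then all $\chi_k(u)$ by a product tree, carrying derivatives in $u$.
3. Express every state correction affinely in $\delta u$ by prefix products of $4\times4$ matrices.
4. Solve one scalar equation for $\delta u$. Its coefficient is $-\chi(\lambda,0)(1-v)$ with $v\in\mathfrak m$, and $(1-v)^{-1}=\prod_{2^i\le D}(1+v^{2^i})$.

Each task has a circuit of size $D(\ln D)^{O(1)}$ and depth $(\ln D)^{O(1)}$. The two trees have $O(\ln D)$ levels and use only FFT multiplication and division by monic polynomials. They are valid over any commutative real algebra (von zur Gathen and Gerhard, 2013, Chapters 8–10). Prefix products have linear size and logarithmic depth (Ladner and Fischer, 1980).

Only ring operations and real constants occur. On real inputs, the circuit thus computes a polynomial congruent to $\phi$ modulo $\mathfrak m^{D+1}$. ∎

## 5 Inverted Pendulum Example

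With the physical constants of Ma et al. (2025), the pendulum is
$$x_1^+=x_1+0.01x_2,\qquad x_2^+=0.196\,(x_1-\omega(x_1))+\tfrac{74}{75}x_2+\tfrac4{15}u,$$
where $\omega(\nu)=\nu-\sin\nu$. Its eigenvalues are $\lambda_{1,2}=(149\pm\sqrt{45.1})/150$, so $h\approx0.0374$.

The eigenvalues are conjugate quadratic irrationals with $0<\lambda_1\lambda_2<1$. Multiplying a resonance $\lambda_1=\lambda^\alpha$ by its conjugate would give $|\alpha|=1$, so there is none. The vectors $B$ and $F$ are parallel and have nonzero unstable components. Hence Assumption 1 holds, and (13) gives $d=3$.

Robust certificates replace $\omega$ by a sector $[0,\ell_s]$ on $|x_1|\le\bar\varphi$, where $\ell_s=1-\sin\bar\varphi/\bar\varphi$. This step alone limits what they can prove.

**Proposition 1.** Let $0<\bar\varphi\le\pi$ and $\vartheta\ge2$. Suppose that, from $x(0)=(r,0)$, one constant input keeps $|x_1(k)|\le\bar\varphi$ for $k\le\vartheta$ and for every $\omega(\nu)=\ell\nu$ with $0\le\ell\le\ell_s$. Then $r\le Ce^{-h\vartheta/2}$, with $C$ independent of $\bar\varphi$.

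**Proof.** For $0\le\ell\le\ell_*:=\min(\ell_s,1/\vartheta)$, the eigenvalues satisfy $\lambda_1(\ell)\ge e^{h-C\ell}$ and $0<\lambda_2(\ell)<1$. Put
$$v_\ell(k)=x_1(k+2)-(1+\lambda_2(\ell))x_1(k+1)+\lambda_2(\ell)x_1(k).$$
This removes the constant and stable modes, so $v_\ell(k)=\lambda_1(\ell)^kv_\ell(0)$. Since $|v_\ell(\vartheta-2)|\le4\bar\varphi$, we have $|v_\ell(0)|\le C\bar\varphi e^{-h\vartheta}$.

Direct calculation gives $v_\ell(0)=0.01\big(0.196(1-\ell)r+4u/15\big)$. Comparing $\ell=0$ with $\ell=\ell_*$ yields $\ell_*r\le C\bar\varphi e^{-h\vartheta}$. If $\ell_*=\ell_s$, use $\ell_s\ge c\bar\varphi^2\ge c\bar\varphi r$. Otherwise $r\le C\vartheta e^{-h\vartheta}$, which also gives the claim. ∎

The table collects the exponents $E$ in $r\approx e^{-E\vartheta}$. Smaller is better, and the last three rows use Definition 1.

| Controller and guarantee | Exponent | Source |
|---|---|---|
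| Any controller, certified through the local sector | at least $h/2$ | Proposition 1 |
| Linear gain | at most $h/2$ | Theorem 3 |
| ReLU network of any fixed size | at least $h/3$ | Theorem 3 |
| tanh network with biases and $W$ parameters, $W$ large | at most $(\ln W)^{O(1)}/W$ | Theorem 4 |

A sector-based certificate thus never proves a better exponent than a linear gain achieves. For the networks of Theorem 4, it underestimates the true radius by a factor exponential in $\vartheta$.

A ReLU controller that keeps a fixed ball needs at least $(h/\ln4-o(1))\vartheta$ neurons. Under periodic transmission, its number of neuron evaluations per step therefore cannot tend to zero.

## 6 Conclusion

Under Assumptions 1 and 2, network size buys back the local RoA lost to long holds. For generic plants, the exponent of the loss is asymptotic to $\kappa W^{-1/n}$. Periodic transmission attains this constant, and no trigger with the same minimum interval improves it. For planar plants with one generic scalar nonlinearity, the exponent is $W^{-1+o(1)}$.

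The constructions need an accurate model and large weights, and the results concern the minimum rather than the average interval. Our lower bounds for tanh networks do not cover the particular nonlinearity $\nu-\sin\nu$, whose exact exponent remains open.
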